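# No Fully Dynamic Bourgain Theorem in Subpolynomial Time, under the Sparse Triangle Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Bourgain's theorem embeds every $n$-point metric into $\ell_p$ with distortion $O(\log n)$. For graphs undergoing edge insertions and deletions, Banihashem et al. (2025) maintain an implicit embedding whose expected distortion is $(\log n)^{O(q)}$ when the update time is $m^{1/q+o(1)}$. We prove lower bounds for implicit embeddings into $\ell_p$, for each fixed $1\le p<\infty$.

Assume that all-edges triangle detection in $N$-vertex graphs of degree at most $\sqrt N$ needs $N^{2-o(1)}$ time. Then, for constant $q$, amortized update and query time $O(n^{1/q})$ forces distortion $\Omega(q\log n)$. In particular, Bourgain's bound cannot be maintained in $n^{o(1)}$ time, although dynamic distance oracles reach that accuracy in that time. For combinatorial algorithms, the combinatorial clique hypothesis raises the bound to $2^{\Omega(q)}\log n$. For $q\le\sqrt{\log n}$, we prove the exponential bound unconditionally for algorithms in which vertices keep $n^{1/q}$-bit states and update them from broadcasts of amortized length $n^{1/q}$. The algorithm of Banihashem et al. can be run in this way. All three bounds hold for expected distortion against an oblivious adversary.

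## 1. Introduction

A metric embedding replaces a complicated distance function by distances between vectors, which are easier to store, compare and optimize over. Its quality is measured by its distortion. For a fixed metric on $n$ points and a fixed $p<\infty$, the best possible guarantee in $\ell_p$ is $\Theta(\log n)$. The upper bound is due to Bourgain (1985), and expanders give the lower bound (Linial et al., 1995; Matoušek, 1997). Random trees achieve the same bound in expectation (Fakcharoenphol et al., 2004).

When the metric comes from a changing graph, one would like to keep this guarantee without recomputing the embedding. Banihashem et al. (2024) obtained polylogarithmic expected distortion when edge weights only increase. In the *fully dynamic* setting, where edges are both inserted and deleted, an embedding that is stored explicitly must move $\Omega(n)$ vectors per update (Banihashem et al., 2024; 2025).

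Banihashem et al. (2025) avoid this obstacle by storing the embedding *implicitly* and computing a vector only when it is requested. They build on the dynamic trees of Forster et al. (2021). For polynomially bounded weights, they get expected distortion $(\log n)^{O(q)}$, update time $m^{1/q+o(1)}$ and polylogarithmic query time. This leaves a basic question.

> *Can an implicit, fully dynamic embedding have distortion $O(\log n)$ and take $n^{o(1)}$ time per operation?*

Two results suggest that it can. Fully dynamic distance oracles achieve stretch far below $\log n$ in $n^{o(1)}$ time (Haeupler et al., 2024). Also, with only insertions or only deletions, random trees of expected stretch $O(\log n)$ can be maintained in almost-linear total time (Dorkofikis & Probst Gutenberg, 2026). To our knowledge, no lower bound above the static $\Omega(\log n)$ was known for implicit embeddings.

We show that the answer is no, assuming that sparse triangle problems are hard. The static loss of $\log n$ is multiplied by a second loss, which comes from the algorithm's inability to determine distances quickly.

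### 1.1. Our Results

Fix $p\in[1,\infty)$. We write $c_p$ for positive constants that depend only on $p$. As in the lower bound of Banihashem et al. (2025), *distortion $D$* means that every distance is expanded by at most $D$ in expectation, and that the embedding is non-contractive with probability at least $3/4$. *Time* means expected amortized time per update or query, starting from an empty graph. Section 2 gives the formal definitions.

**Sparse Triangle Hypothesis.** For every $\delta>0$, no bounded-error randomized algorithm can decide in $O(N^{2-\delta})$ time which edges lie in a triangle, given an $N$-vertex graph of maximum degree at most $\sqrt N$.

This problem underlies the hardness results for distance oracles of Abboud et al. (2022). The hypothesis was often derived from the 3SUM and APSP hypotheses, which Alman & Vassilevska Williams (2026) have refuted, so we assume it directly. Their triangle algorithm is for lopsided graphs. We know of no truly subquadratic algorithm for the balanced problem above, even if the matrix multiplication exponent is $2$.

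Our main result is the following.

**Theorem 1.1.** *Let $q\ge320$ be a constant. Suppose that a fully dynamic embedding of unweighted graphs into $\ell_p$ has time $O(n^{1/q})$ and distortion at most $c_p\,q\log n$ for all large $n$. Then the triangle problem above can be solved in time $\tilde O(N^{2-2/q})$.*

*Consequently, under the Sparse Triangle Hypothesis, no fully dynamic embedding into $\ell_p$ has both distortion $O(\log n)$ and time $n^{o(1)}$.*

The proof only asks for distances between embedded vertices, so it allows any dimension. It therefore also covers random trees: a tree embeds isometrically into $\ell_1$, and distances in an explicitly maintained tree can be queried with logarithmic overhead (Sleator & Tarjan, 1983). Under the hypothesis, the guarantees of Dorkofikis & Probst Gutenberg (2026) for trees cannot be extended to fully dynamic graphs.

The distortion of Banihashem et al. (2025) grows exponentially with $q$. Our next two results show that such growth is necessary for two classes of algorithms. The first class is the *combinatorial* algorithms, in the customary informal sense of avoiding fast matrix multiplication. The **Combinatorial Clique Hypothesis** states that, for all constants $\kappa\ge3$ and $\delta>0$, no such randomized algorithm detects a $\kappa$-clique in an $s$-vertex graph in time $O(s^{\kappa-\delta})$ (see Jin & Xu, 2022).

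**Theorem 1.2.** *Assume the Combinatorial Clique Hypothesis, and let $q\ge4$ be a constant. No combinatorial fully dynamic embedding into $\ell_p$ has time $O(n^{1/q})$ and distortion at most $c_p\,2^{q/3}\log n$ for all large $n$.*

The second class is defined by information rather than time. In a *broadcast algorithm with budget $b$*, each vertex holds $b$ bits, which determine its vector. After every update, a coordinator with unlimited computing power sends one common message of amortized length $b$. Each vertex then recomputes its state from its old state and the message.

One short message can move every vector, so the lower bound for explicit embeddings does not apply. The algorithm of Banihashem et al. (2025) runs in this model with budget $n^{2/q+o(1)}$ (Appendix B).

**Theorem 1.3.** *For all sufficiently large $n$ and every $q\ge8$, possibly depending on $n$, a broadcast algorithm for embedding into $\ell_p$ with budget $b\le n^{1/q}$ has distortion at least*
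$$c_p\,2^{\min\{q,\sqrt{\log n}\}/8}\,\log n .$$

This theorem needs no hypothesis. For broadcast algorithms, distortion $O(\log n)$ requires budget $n^{\Omega(1)}$, and polylogarithmic distortion requires budget $n^{\Omega(1/\log\log n)}$. A polylogarithmic budget forces distortion $2^{\Omega(\sqrt{\log n})}$.

### 1.2. Overview of Techniques

**Recap of the static bound.** Take an expander on $n^{\Omega(1)}$ vertices whose edges have length $k$. Most pairs of vertices are at distance $\Omega(k\log n)$. By a Poincaré inequality, a non-contractive embedding gives a constant fraction of the edges length $\Omega(k\log n)$.

**Candidate reduction.** An embedding of distortion $D$ is a distance oracle of stretch about $D$, so one could invoke the hardness of oracles. For time $n^{1/q}$, the instances of Abboud et al. (2022) ask to distinguish distance $2$ from distance $k=\Theta(q)$. An embedding with distortion $\log n$ need not distinguish these at all, so this reduction gives nothing.

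**The expander test.** We make the embedding use up its logarithmic slack. We take many hard distance questions, most of which have the answer "far", and attach one to each edge of an expander. The static bound forces many edges to have embedded length $\Omega(k\log n)$. An edge whose answer is "near" has expected embedded length $O(D)$.

If $D\ll k\log n$, a long edge is therefore evidence that its answer is "far". This eliminates a constant fraction of the questions, and we repeat. Replacing a question takes only four updates, which is where we use both insertions and deletions.

**Nested gadgets.** For exponential bounds, we replace each edge of a gadget by a smaller gadget, recursively. The inner gadgets are numerous and change rarely, while the outer ones are few and change often. Every level costs the same number of updates and multiplies the gap by a constant.

**Unconditional bound.** Here each middle vertex of a gadget is one step from one of the gadget's two poles, and the poles are at least four steps apart. The states and broadcasts carry too little information to determine which pole is the close one. The vertex must therefore be embedded close to both. By the triangle inequality, the poles are embedded as if they were two steps apart. Each level loses a factor of two in this way, and the expander adds a factor of $\log n$.

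## 2. Preliminaries

**Notation.** Logarithms are in base two, $[s]=\{1,\dots,s\}$, and $\|\cdot\|$ is the $\ell_p$ norm. Graphs are undirected and have positive integer weights. We write $d_G$ for the shortest-path distance.

**Embedding.** A dynamic embedding starts from an empty graph on $n$ vertices. Its random seed and the updates so far determine a map $\rho:V\to\ell_p$. It has *distortion $D$* if, for every update sequence fixed in advance and at every time:

- **(E)** $\mathbb E\|\rho(u)-\rho(v)\|\le D\,d_G(u,v)$ for all $u,v$ in the same component.
- **(N)** With probability at least $3/4$, we have $\|\rho(u)-\rho(v)\|\ge d_G(u,v)$ for all such pairs.

We require nothing across components. Our instances have weights at most $n$, so they can also be kept connected, without changing any finite distance, by adding a hub with edges of weight $n^3$.

**Dynamic model.** A *length query* $(u,v)$ returns a number between $\|\rho(u)-\rho(v)\|$ and twice that value. An algorithm that outputs vectors can answer it with two vertex queries. By (E) and Markov's inequality, for every $\theta>0$,
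$$\Pr[\text{the answer to }(u,v)\text{ is at least }\theta]\le 2D\,d_G(u,v)/\theta. \tag{1}$$

An algorithm has *time* $t(n)$ if every fixed sequence of $U$ updates and $Q$ length queries takes expected time $O((n+U+Q)\,t(n))$ on a word RAM.

**Broadcast model.** The seed is public, and each vertex has a state in $\{0,1\}^b$, where $b\ge1$. After each update, the coordinator sends a word from a fixed prefix-free code. This message may depend on the seed and the entire history.

The new state of $v$ is a function of $v$, the seed, the time, the old state of $v$ and the message. The vector $\rho(v)$ is a function of $v$, the seed, the time and the current state of $v$. The algorithm has *budget* $b$ if the messages for any $U$ updates have expected total length at most $b(n+U)$.

**Gadgets.** A *gadget* is a graph with two distinguished vertices, its *poles*. Its *length* is the distance between the poles inside the gadget. To *place* it between $u$ and $v$, we identify its poles with $u$ and $v$ and keep its other vertices private. For all outside distances, it then acts as one edge of that length.

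## 3. The Expander Test

For a perfect square $h$, let $H$ be the $h$-vertex expander of Gabber & Galil (1981), with loops removed and parallel edges merged. It is connected, has maximum degree at most $8$, and can be built in linear time. Its number of edges $M$ satisfies $h/2\le M\le4h$.

We use the Poincaré inequality for expanders (Matoušek, 1997). There is a constant $K=K(p)$ such that every $g:V(H)\to\ell_p$ satisfies
$$\frac1{h^2}\sum_{u,v}\|g(u)-g(v)\|^p\le\frac KM\sum_{uv\in E(H)}\|g(u)-g(v)\|^p. \tag{2}$$
We need many long edges, rather than a large average, and a truncation provides them.

**Lemma 3.1.** *There is $\gamma=\gamma(p)\in(0,1)$ with the following property. Let $f:V(H)\to\ell_p$ and $R>0$. If at least $7/8$ of the ordered pairs satisfy $\|f(u)-f(v)\|\ge R$, then at least $\gamma M$ edges satisfy $\|f(u)-f(v)\|\ge\gamma R$.*

*Proof.* Let $r$ be the least radius for which a closed ball around some $f(w)$ contains the images of at least $h/2$ vertices. Let $S$ be the set of these vertices, and translate so that $f(w)=0$. The set $S\times S$ contains at least a quarter of all pairs, so $2r\ge R$.

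Let $g$ be $f$ followed by the radial retraction onto the ball of radius $3r$. This retraction is $2$-Lipschitz in every normed space.

Fix $u\in S$. By the minimality of $r$, more than $h/2$ vertices $v$ have $\|f(u)-f(v)\|\ge r$. Each of them also has $\|g(u)-g(v)\|\ge r$, because either $g(v)=f(v)$ or $\|g(v)\|=3r$. So the left side of (2) is at least $r^p/4$.

Every edge has $g$-length at most $6r$. An edge of $f$-length below $\gamma R$ has $g$-length at most $4\gamma r$. If the conclusion fails, (2) gives
$$\tfrac14\le K\big((4\gamma)^p+6^p\gamma\big),$$
which is false for small enough $\gamma$. ∎

From now on, fix this $\gamma$, and set
$$\varepsilon=2^{-10},\qquad \lambda=\lfloor(\log h)/12\rfloor .$$
The next lemma says that a few randomly located short edges do not destroy the large distances in $H$.

**Lemma 3.2.** *Give length $0$ to a uniformly random set of edges of a fixed size at most $\varepsilon M$, and length $1$ to all other edges of $H$. For large $h$, with probability at least $7/8$, at least $7/8$ of the ordered pairs are at distance at least $\lambda$. In particular, this conclusion holds for $d_H$.*

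*Proof.* Call $u$ *bad* if some simple path with $2\lambda$ edges starts at $u$ and contains at least $\lambda$ edges of length $0$. By a union bound, $u$ is bad with probability at most $8^{2\lambda}2^{2\lambda}\varepsilon^\lambda=4^{-\lambda}$.

If $u$ is not bad, then every $v$ with $d_H(u,v)\ge2\lambda$ is at distance at least $\lambda$ from $u$. At most $8^{2\lambda}\le\sqrt h$ vertices have $d_H(u,v)<2\lambda$. So the expected fraction of pairs at distance below $\lambda$ is at most $4^{-\lambda}+h^{-1/2}=o(1)$. Markov's inequality completes the proof. ∎

## 4. Lower Bound for General Algorithms

In this section we prove Theorem 1.1. We use the following result, in which $\omega<2.38$ is the matrix multiplication exponent.

**Lemma 4.1** (Abboud et al., 2022, Theorem 1.6)**.** *Fix constants $k\ge4$, $\alpha\in(0,1/2)$ and $\delta\in(0,(3-\omega)/4)$. Given an $N$-vertex graph $F$ of maximum degree at most $\sqrt N$, a randomized $O(N^{2-\delta})$-time algorithm outputs a set $E'$ of edges and $N^{3/2-3\alpha}$ subgraphs $F_i$ such that:*

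1. *All edges of $E'$ lie in triangles of $F$. Any other edge that lies in a triangle of $F$ lies in a triangle of some $F_i$.*
2. *With high probability, each $F_i$ has $O(N^{1/2+\alpha})$ vertices and maximum degree $O(N^\alpha)$.*
3. *For each $i$, the expected number of cycles in $F_i$ with length between $4$ and $k$ is $O(N^{(\omega-1)/4+k\alpha+\delta})$.*

### 4.1. The Reduction

By taking three copies of the vertex set and adding isolated vertices, we may assume that $F$ is tripartite with parts $A,B,C$, and that we only need answers for the edges between $B$ and $C$. Apply Lemma 4.1 with
$$k=\lfloor q/80\rfloor,\qquad \alpha=\frac1{20k},\qquad \delta=\frac\alpha2 .$$
Then $k\ge4$ and $4/q\le\alpha\le1/80$. Let $F_i^-$ be $F_i$ without its edges between $B$ and $C$.

An *item* is a pair $(i,bc)$, where $bc$ is an edge of $F_i$ with $b\in B$ and $c\in C$. There are $O(N^{2-\alpha})$ items. We classify an item by the distance between $b$ and $c$ in $F_i^-$:

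- It is *positive* if the distance is $2$, that is, if $bc$ lies in a triangle of $F_i$.
- It is *far* if the distance is at least $k$.
- It is *spurious* otherwise.

We can *test* whether an item is positive in time $\tilde O(N^\alpha)$. It suffices to report $E'$ and every edge that has a positive item.

The edge of a spurious item lies on a cycle of $F_i$ with length between $4$ and $k$. By Lemma 4.1, the expected number of spurious items is $O(N^{1.91})$. With probability $1-o(1)$, there are at most $N^{1.92}$ of them and property 2 holds. We assume both from now on.

Let $H$ have $h=\lceil\sqrt N\rceil^2$ vertices, so that $M=\Theta(N)$. The reduction keeps a set $X$ of items and uses three operations.

**Cleaning.** Test $\Theta(\log N)$ uniformly random items of $X$. If one is positive, report its edge, remove all items of that edge from $X$, and start again. Otherwise, or if $X$ is empty, stop. With high probability, every cleaning ends with at most an $\varepsilon/4$ fraction of $X$ positive.

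**Batching.** Suppose $|X|\ge N^{1.95}$, and let $J=\lfloor|X|/M\rfloor$. Sort $X$ by the index $i$, and deal the first $JM$ items cyclically into $J$ batches of size $M$. Each $F_i$ has $O(N^{1/2+2\alpha})<J$ items. Hence the items in a batch come from distinct subgraphs.

**A run.** For each batch, choose a uniformly random bijection between its items and $E(H)$. Start a fresh copy of the dynamic embedding. Insert disjoint copies of all the graphs $F_i^-$, together with a copy of $H$ in which every edge is subdivided into a path of length $k$. Then do the following for each batch.

1. For each item $(i,bc)$, matched to $uv\in E(H)$, insert the edges $ub$ and $cv$, using the copies of $b,c$ in $F_i^-$.
2. For each item, make the length query $(u,v)$. The item receives a *vote* if the answer is at least $\theta=\gamma k\lambda$.
3. Delete the edges inserted in step 1.

The operations of a run are fixed before its copy of the embedding starts, so the adversary is oblivious. Algorithm 1 puts the pieces together.

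```
Algorithm 1: All-edges triangle detection from a dynamic embedding
1  Apply Lemma 4.1, report E', and let X be the set of all items
2  repeat
3      Clean X
4      if |X| < N^1.95 then
5          test all of X, report the edges of positive items, and stop
6      Divide X into batches
7      Perform r = Θ(log N) independent runs on these batches
8      Remove from X every item with more than (3γ/32)·r votes
```

### 4.2. Analysis

For large $N$, the dynamic graph has $n$ vertices with $N\le n\le N^2$. Thus $\lambda\ge(\log n)/26$. Since $k\ge q/160$, a small enough $c_p$ ensures that
$$D\le\gamma^2k\lambda/128. \tag{3}$$

**Lemma 4.2.** *Suppose that $|X|\ge N^{1.95}$ and at most an $\varepsilon/4$ fraction of $X$ is positive. In one run:*

1. *Each positive item receives a vote with probability at most $\gamma/16$.*
2. *At least a $\gamma/8$ fraction of the batched items each receive a vote with probability at least $\gamma/8$.*

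*Proof.* If a positive item is matched to $uv$, then $d_G(u,v)\le4$ at the time of the query. By (1) and (3), its vote probability is at most $8D/\theta\le\gamma/16$.

For the second claim, note that spurious and unbatched items form an $o(1)$ fraction of $X$. So at most an $\varepsilon/2$ fraction of the batched items are not far. Call a batch *good* if at most $\varepsilon M$ of its items are not far. At least half of the batches are good.

While a good batch is attached, each $F_i^-$ meets the rest of the graph only through the two edges of at most one item. Distances among $V(H)$ are therefore distances in a weighted copy of $H$. In this copy, every edge matched to a far item has length $k$. The other edges form a uniformly random set of size at most $\varepsilon M$.

By Lemma 3.2 and (N), with probability at least $1-\frac18-\frac14>\frac12$, at least $7/8$ of the pairs in $V(H)$ have embedded distance at least $k\lambda$. In that event, Lemma 3.1 gives at least $\gamma M$ votes.

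The average vote probability over all batched items is thus at least $\gamma/4$. Items with vote probability below $\gamma/8$ contribute at most $\gamma/8$ to this average. The other items must therefore form at least a $\gamma/8$ fraction. ∎

*Proof of Theorem 1.1.* The threshold $3\gamma/32$ lies strictly between $\gamma/16$ and $\gamma/8$. By Lemma 4.2 and Chernoff bounds, with high probability line 8 removes no positive item, and removes at least a $\gamma/9$ fraction of $X$. So there are $O(\log N)$ iterations. A positive item leaves $X$ only after its edge has been reported, and every reported edge lies in a triangle. The output is therefore correct.

It remains to bound the time.

- Lemma 4.1 takes time $O(N^{2-\alpha/2})$.
- Each restart of a cleaning disposes of an edge of $F$, so the tests in all cleanings take time $\tilde O(N^{3/2+\alpha})$.
- Line 5 takes time $\tilde O(N^{1.95+\alpha})$.
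- Maintaining $X$ and forming the batches takes time $\tilde O(N^{2-\alpha})$.
- Each of the $O(\log^2N)$ runs has $O(N^{2-\alpha})$ vertices and operations. It takes expected time $O(N^{2-\alpha}n^{1/q})\le O(N^{2-\alpha+2/q})$.

Since $4/q\le\alpha\le1/80$, every term is $\tilde O(N^{2-2/q})$. Stopping after a large constant times this bound gives a bounded-error algorithm.

Finally, an embedding with distortion $O(\log n)$ and time $n^{o(1)}$ satisfies the assumptions of the theorem for a large enough constant $q$. ∎

## 5. Lower Bound for Combinatorial Algorithms

In this section we prove Theorem 1.2. Let $L=\lfloor q/4\rfloor$. We will detect a $(2L+1)$-clique in a graph $F$. By copying the vertex set, we may assume that $F$ has $2L+1$ independent parts $C,A_1,B_1,\dots,A_L,B_L$, each of size $s$.

**Construction.** A level-$0$ gadget is a unit edge. For $j\ge1$, a level-$j$ gadget consists of:

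- poles $x,y$, joined by an edge of weight $3^j$;
- private copies of $A_j$ and $B_j$;
- for each edge $ab$ of $F$ with $a\in A_j$ and $b\in B_j$, a level-$(j-1)$ gadget placed between $a$ and $b$, called the *child* $(a,b)$;
- unit edges $xa$ for $a\in A_j$ and $by$ for $b\in B_j$, called *switches*, which will be inserted and deleted.

Let $H$ have $h=\lceil s^{1/8}\rceil^2$ vertices, and replace each of its edges by a level-$L$ gadget. A level-$j$ gadget has an *address* $\pi=(a_{j+1},b_{j+1},\dots,a_L,b_L)$, which lists the children leading to it from level $L$. The graph has $n=O(hs^{2L-1})\le s^{2L}$ vertices and $O(hs^{2L})$ edges.

**Updates.** Enumerate in lexicographic order all tuples
$$\tau\in C\times A_1\times B_1\times\dots\times A_{L-1}\times B_{L-1}.$$
Let $\tau_j$ denote the first $2j-1$ entries of $\tau$. At step $\tau$, consider a level-$j$ gadget with address $\pi$. Its switch at $v\in A_j\cup B_j$ is present exactly when $\tau_j$, $v$ and $\pi$ together form a clique of $F$.

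There are $O(hs^{2(L-j)+1})$ switches at level $j$. They are reset only when $\tau_j$ changes, which happens $s^{2j-1}$ times. So the sequence has $O(hs^{2L})$ updates and can be generated within the same time bound.

**Lemma 5.1.** *If $F$ has no $(2L+1)$-clique, then every level-$L$ gadget has length $3^L$ at every step. Otherwise, there is a step at which every level-$L$ gadget has length at most $2L+1$.*

*Proof.* Suppose there is no clique. We show by induction that level-$j$ gadgets have length $3^j$. A simple path between the poles that avoids their direct edge uses a switch, an odd number of children, and another switch. If it used just one child $(a,b)$, then $\tau_j,a,b,\pi$ would form a $(2L+1)$-clique. So it uses at least three children and has length at least $3^j$.

Now suppose that $(c,a_1,b_1,\dots,a_L,b_L)$ is a clique, and take the step $\tau$ that agrees with it. In every level-$j$ gadget whose address agrees with the clique, the child $(a_j,b_j)$ exists and both adjacent switches are present. Following these children gives a path with $2L$ switches and one further unit edge. ∎

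*Proof of Theorem 1.2.* At every step, query a uniformly random edge of $H$. The step receives a vote if the answer is at least $\theta=\gamma\lambda3^L$.

If there is no clique, the distances among $V(H)$ equal $3^Ld_H$. By Lemma 3.2, (N) and Lemma 3.1, every step receives a vote with probability at least $3\gamma/4$.

If there is a clique, then by (1) some step has vote probability at most $2D(2L+1)/\theta$. This is at most $\gamma/4$ provided that
$$D\le\frac{\gamma^2\lambda3^L}{8(2L+1)}. \tag{4}$$
For large $s$ we have $\lambda\ge(\log s)/50\ge(\log n)/(100L)$. Also $3^L/L^2=\Omega(2^{q/3})$, because $3^{1/4}>2^{1/3}$. Hence (4) follows from $D\le c_p2^{q/3}\log n$ when $c_p$ is small enough.

Perform $\Theta(\log s)$ independent runs. Report a clique if some step receives votes in less than a $\gamma/2$ fraction of them. By Chernoff bounds, the answer is correct with high probability. The reduction is combinatorial, and its expected time is
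$$\tilde O\big(hs^{2L}n^{1/q}\big)\le\tilde O\big(s^{2L+3/4}\big).$$
This contradicts the hypothesis for $\kappa=2L+1$. ∎

## 6. Unconditional Lower Bound

In this section we prove Theorem 1.3. Set
$$L=\big\lfloor\min\{q,\sqrt{\log n}\}/8\big\rfloor,\qquad s=\big\lceil2^{10}\gamma^{-2}\,bL4^L\big\rceil .$$
Then $\log s\le(\log n)/q+3L+O_p(1)$. It follows that $2L\log s\le(\frac14+\frac3{32}+o(1))\log n$, so $s^{2L}\le\sqrt n$ for large $n$.

Let $h$ be the largest perfect square that is at most $n/s^{2L}$. The expander $H$ on $h$ vertices then satisfies $\lambda=\Omega(\log n)$ and $n\le4hs^{2L}\le8Ms^{2L}$.

### 6.1. The Hard Sequence

**Construction.** A level-$0$ gadget is again a unit edge. For $j\ge1$, a level-$j$ gadget $g$ has poles $x_0,x_1$, *middle vertices* $z\in[s]$, and *ports* $(k,\beta)\in[s]\times\{0,1\}$. It also has a matrix $\sigma_g\in\{0,1\}^{s\times s}$.

For every $z,k\in[s]$, we place a level-$(j-1)$ gadget, the *child* $(z,k)$, between $z$ and the port $(k,\sigma_g(z,k))$. The gadget *selects* $k$ by having exactly two unit switches, one from $x_0$ to $(k,0)$ and one from $x_1$ to $(k,1)$.

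No middle vertex is joined by children to both $(k,0)$ and $(k,1)$. A path between the poles therefore crosses at least four children. By induction, a level-$j$ gadget has length at least $4^j$.

Give every edge of $H$ weight $4^L$, and also place a level-$L$ gadget between its endpoints. Whatever the matrices and selections are, the distances among $V(H)$ equal $4^Ld_H$.

There are $N_j=Ms^{2(L-j)}$ gadgets at level $j$. The graph has at most $h+6sN_1\le hs^{2L}\le n$ vertices, and we add isolated vertices to reach $n$. All entries of all matrices are independent uniform bits, chosen independently of the algorithm's seed.

**Updates.** First insert all edges other than switches. Then go through the steps
$$t=(r_1,k_1,\dots,r_L,k_L)\in[s]^{2L}$$
in lexicographic order. At step $t$, every level-$j$ gadget selects $k_j$. We replace the level-$j$ switches whenever the first $2j$ digits of $t$ change. The digits $r_j$ only serve to give all levels the same number of updates.

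Level $j$ is set $s^{2j}$ times, each time with at most $4N_j$ updates. The total number of updates is thus $U\le(4L+2)Ms^{2L}$. The expected total length of the messages is at most
$$b(n+U)\le14\,bLMs^{2L}. \tag{5}$$
The number of updates in each step does not depend on the matrices.

### 6.2. Analysis

Choose a step $t$, an edge $e\in E(H)$ and indices $z_1,\dots,z_L\in[s]$ uniformly and independently. Write $\xi$ for this choice. Let $g_L$ be the gadget placed on $e$, and let $g_{j-1}$ be the child $(z_j,k_j)$ of $g_j$.

Let $\rho$ be the embedding at the end of step $t$. Set $\theta=\gamma\lambda4^L$, and define the truncated distance
$$\bar d(u,v)=\min\{1,\|\rho(u)-\rho(v)\|/\theta\}.$$
It satisfies the triangle inequality. Once the matrices and $\xi$ are fixed, so is the update sequence. Then (E) gives $\mathbb E\,\bar d(u,v)\le D/\theta$ for each unit edge $uv$ of the current graph.

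The key lemma says that a middle vertex is embedded almost as close to the wrong pole as to the right one. Expectations below are over the matrices, $\xi$ and the seed.

**Lemma 6.1.** *Fix $j\in[L]$. Let $x_0,x_1$ be the poles of $g_j$, let $z$ be its middle vertex $z_j$, and let $\beta=\sigma_{g_j}(z_j,k_j)$. With $\eta=16bL/s$,*
$$\mathbb E\,\bar d(z,x_{1-\beta})\le\mathbb E\,\bar d(z,x_\beta)+2\sqrt\eta .$$

*Proof.* A *phase* is a maximal interval of steps on which the first $2j-1$ digits are constant. There are $s^{2j-1}$ phases. The *view* $O_\phi$ of a phase $\phi$ consists of:

- the seed and all matrices of levels above $j$;
- the states, just before $\phi$, of the poles and middle vertices of all level-$j$ gadgets;
- the sequence $\Pi_\phi$ of messages sent during $\phi$.

The view determines the vectors of all these poles and middle vertices at every step of $\phi$.

Let $\Sigma$ consist of the $s^2N_j$ entries of the level-$j$ matrices. The first part of the view is independent of $\Sigma$. The second has at most $(s+2)bN_j\le2sbN_j$ bits. The third is a fixed number of words from a prefix-free code, so its entropy is at most its expected length. Hence the mutual information satisfies
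$$I(\Sigma;O_\phi)\le2sbN_j+\mathbb E|\Pi_\phi| .$$
By (5), the average of $\mathbb E|\Pi_\phi|$ over all phases is at most $14\,bLsN_j$.

The entries $\Sigma_i$ of $\Sigma$ are independent, so $\sum_iI(\Sigma_i;O_\phi)\le I(\Sigma;O_\phi)$. Therefore the average of $I(\Sigma_i;O_\phi)$ over all entries $i$ and phases $\phi$ is at most
$$\frac{16\,bLsN_j}{s^2N_j}=\eta .$$

The phase containing $t$ is determined by $(r_1,k_1,\dots,r_j)$. The position of the entry $\beta$ is determined by $(e,z_L,k_L,\dots,z_j,k_j)$. So $\xi$ picks a uniform phase and an independent uniform entry.

For fixed $\xi$, Pinsker's inequality shows that any guess of the uniform bit $\Sigma_i$ from $O_\phi$ succeeds with probability at most $\frac12+\sqrt{I(\Sigma_i;O_\phi)}$. By concavity, any guess of $\beta$ from $\xi$ and the view succeeds with probability at most $\frac12+\sqrt\eta$.

Now consider the guess that outputs $0$ with probability $\frac12\big(1+\bar d(z,x_1)-\bar d(z,x_0)\big)$, and $1$ otherwise. It can be computed from $\xi$ and the view. Its success probability is exactly
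$$\tfrac12+\tfrac12\,\mathbb E\big[\bar d(z,x_{1-\beta})-\bar d(z,x_\beta)\big].$$
Comparing the two expressions proves the lemma. ∎

*Proof of Theorem 1.3.* Let $a_j$ be the expected truncated distance between the poles of $g_j$. We bound $a_L$ from both sides.

**Upper bound.** Let $\mu=D/\theta+\sqrt\eta$. Since $g_0$ is a unit edge, $a_0\le\mu$.

For $j\ge1$, use the notation of Lemma 6.1. The poles of $g_{j-1}$ are $z$ and the port $(k_j,\beta)$, and a switch joins this port to $x_\beta$. Hence $\mathbb E\,\bar d(z,x_\beta)\le a_{j-1}+D/\theta$. The triangle inequality and Lemma 6.1 give
$$a_j\le\mathbb E\,\bar d(z,x_\beta)+\mathbb E\,\bar d(z,x_{1-\beta})\le2a_{j-1}+2\mu .$$
Thus $a_j+2\mu\le2(a_{j-1}+2\mu)$, and so $a_L\le3\cdot2^L\mu$.

**Lower bound.** The distances among $V(H)$ equal $4^Ld_H$. By Lemma 3.2, (N) and Lemma 3.1, with probability at least $3/4$, at least $\gamma M$ edges of $H$ have truncated length $1$. Since $e$ is uniform and independent of $\rho$, we get $a_L\ge3\gamma/4$.

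Together the two bounds give $\mu\ge\gamma2^{-L}/4$. Our choice of $s$ gives $\sqrt\eta\le\gamma2^{-L}/8$. Therefore
$$D\ge\frac{\gamma\theta}{8\cdot2^L}=\frac{\gamma^2}{8}\,2^L\lambda\ge c_p\,2^{\min\{q,\sqrt{\log n}\}/8}\log n .\qquad∎$$

## 7. Conclusion

Implicit storage removes the linear cost of rewriting a dynamic embedding. Under the Sparse Triangle Hypothesis, however, it cannot deliver Bourgain's distortion in subpolynomial time for any fixed finite $p$. Exponential growth in $q$ is necessary for combinatorial algorithms under the clique hypothesis. It is also necessary, unconditionally, for broadcast algorithms when $q\le\sqrt{\log n}$.

We have not proved matching upper bounds, and our bound for general algorithms is only linear in $q$. Theorem 1.1 also charges for building the initial graph, so it does not cover algorithms that are given arbitrary polynomial preprocessing time.

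## References

Abboud, A., Bringmann, K., Khoury, S., and Zamir, O. Hardness of approximation in P via short cycle removal: Cycle detection, distance oracles, and beyond. *STOC*, 2022. arXiv:2204.10465.

Alman, J. and Vassilevska Williams, V. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

Banihashem, K., Hajiaghayi, M., Kowalski, D. R., Olkowski, J., and Springer, M. Dynamic metric embedding into $\ell_p$ space. *ICML*, 2024.

Banihashem, K., Chen, X., Hajiaghayi, M., Kim, S., Mahadik, K., Rossi, R. A., and Yu, T. Fully dynamic embedding into $\ell_p$ spaces. *ICML*, 2025.

Bartal, Y., Fandina, N., and Umboh, S. W. Online probabilistic metric embedding: A general framework for bypassing inherent bounds. *SODA*, 2020.

Bourgain, J. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52, 1985.

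Dorkofikis, I. and Probst Gutenberg, M. Tight low-diameter decompositions and tree embeddings in partially dynamic graphs. arXiv:2612.26914, 2026.

Fakcharoenphol, J., Rao, S., and Talwar, K. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69, 2004.

Filtser, A., Gottlieb, L.-A., and Krauthgamer, R. Labelings vs. embeddings: On distributed representations of distances. *SODA*, 2020.

Forster, S., Goranci, G., and Henzinger, M. Dynamic maintenance of low-stretch probabilistic tree embeddings with applications. *SODA*, 2021.

Gabber, O. and Galil, Z. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 22, 1981.

Haeupler, B., Long, Y., and Saranurak, T. Dynamic deterministic constant-approximate distance oracles with $n^\epsilon$ worst-case update time. *FOCS*, 2024. arXiv:2402.18541.

Henzinger, M., Krinninger, S., Nanongkai, D., and Saranurak, T. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.

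Jin, C. and Xu, Y. Tight dynamic problem lower bounds from generalized BMM and OMv. *STOC*, 2022.

Kremer, I., Nisan, N., and Ron, D. On randomized one-round communication complexity. *Comput. Complexity*, 8, 1999.

Linial, N., London, E., and Rabinovich, Y. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

Matoušek, J. On embedding expanders into $\ell_p$ spaces. *Israel J. Math.*, 102, 1997.

Newman, I. and Rabinovich, Y. A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete Comput. Geom.*, 29, 2003.

Roditty, L. and Zwick, U. On dynamic shortest paths problems. *ESA*, 2004.

Sleator, D. D. and Tarjan, R. E. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26, 1983.

## A. Further Related Work

**Hardness of dynamic distances.** Short cycle removal, and the use of its output as distance questions, are due to Abboud et al. (2022). What Section 4 adds is the expander test and the elimination procedure built on it. A single level of the gadget in Section 5 is the standard bipartite gadget for dynamic distances (Roditty & Zwick, 2004; Henzinger et al., 2015). Jin & Xu (2022) derive lower bounds for many other dynamic problems from clique detection.

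**Lower bounds for embeddings.** Recursive replacement of edges by gadgets is familiar from diamond graphs (Newman & Rabinovich, 2003). Bartal et al. (2020) show that the static logarithm is multiplied by a further loss for online tree embeddings, where the cause is that decisions are irrevocable. Filtser et al. (2020) compare distance labelings with embeddings in the static setting. The information bound in Lemma 6.1 is the usual argument for the index problem in one-way communication (see Kremer et al., 1999).

## B. Forest-Based Embeddings Are Broadcast Algorithms

Take $q$ constant, and let the weights and the number of updates be polynomial in $n$. The algorithm of Banihashem et al. (2025) explicitly maintains $O(\log n)$ rooted forests of height $O(\log n)$, with a random multiplier at every node. Each coordinate of $\rho(v)$ depends only on the weights and multipliers along the path from $v$ to its root in one forest.

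Let the state of $v$ consist of these paths, which take polylogarithmically many bits. After an update, the coordinator lists every current node that is new, or whose parent, parent-edge weight or multiplier has changed. With each listed node it sends the node's new root path.

A vertex finds the lowest listed node on each of its stored paths and replaces the path from that node upward. The part below that node has not changed, so the result is its new root path.

The message length is the number of forest changes times a polylogarithmic factor. The number of changes is at most the running time, which is $m^{1/q+o(1)}$ amortized with high probability. A message never needs more than polynomially many bits, so the bound also holds in expectation. Since $m\le n^2$, the budget is $n^{2/q+o(1)}$.
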